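\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Do}{\Delta_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Conditions for Support Recovery in Sparse PCA\\ with Non-Random Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the $\ell_1$-penalized semidefinite relaxation of sparse PCA finds the support of an $s$-sparse leading eigenvector from noisy entries in a fixed set of positions. We first show that the sufficient condition of Lee, Song and Honorio forces the block indexed by the support to be fully observed. We then prove a stronger theorem for the same program. It allows most of that block to be missing, and for a dominant spike on a dense, well-connected pattern it needs no regularity of the degrees. For a flat spike on a well-mixing pattern, the tolerated noise level grows by a factor of order at least $\sqrt{s\Do}$, where $\Do$ is the largest degree of the pattern outside the block. A converse shows that, on each such pattern with balanced degrees, the new level is within a constant of the threshold for a rank-one solution with the correct signed support. We also show that one more convex penalty moves this threshold further on sparse patterns.
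\end{abstract}

\section{Introduction}

A principal component that involves few variables is useful largely because one can say which variables they are. Ordinary principal component analysis (PCA) does not select variables, and it can be inconsistent in high dimension \cite{JL}. Sparse PCA addresses both problems. A standard method is the semidefinite program (SDP) of \cite{dAsp}, whose variable selection properties on complete data were studied in \cite{AW,LV,KNV}.

Lee, Song and Honorio analyzed this program when the missing entries are replaced by zeros, first for uniformly random missingness \cite{LSH22} and then for a fixed pattern \cite{LSH}. Their theorem for fixed patterns describes the observed part of the $J\times J$ block, where $J$ is the support, by its algebraic connectivity $\phi$ and its irregularity $\psi$. It requires $\psi/\phi=O(s^{-3/2})$, where $s=|J|$. However, one missing entry in the block already gives $\psi/\phi\ge 1/s$ (Proposition~\ref{prop:old}). Their condition therefore allows missing entries only outside the block that carries the signal.

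Our main contribution (Theorem~\ref{thm:main}) is a weaker sufficient condition for the same algorithm and the same model. Up to the value of the constant, it contains the theorem of \cite{LSH} whenever some entry outside $J\times J$ is observed. Theorem~\ref{thm:graph} turns it into explicit conditions on the observation graph. For a spike of size $\lambda$ with entries of equal magnitude, noise level $\sigma$, and a nearly regular pattern that mixes well on $J$, the requirement
\[
\frac{\lambda\phi}{s}\gtrsim\sigma s^{3/2}\sqrt{\Do\log d}
\qquad\text{becomes}\qquad
\frac{\lambda\phi}{s}\gtrsim\sigma\Big(\sqrt{\Delta_J\log s}+s\sqrt{\log(1+\Do/s^2)}+\sqrt{\log d}\Big).
\]
Here $d$ is the dimension, and $\Delta_J\le s$ and $\Do\le d$ are maximum degrees defined in Section~\ref{sec:methods}. Theorem~\ref{thm:lower} gives a converse that holds pattern by pattern and matches all three terms.

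The closest results apart from \cite{LSH22,LSH} concern complete data. The deterministic theorem of Lei and Vu \cite{LV} can be applied to a zero-imputed spike, but it then loses a factor of at least $\sqrt s$ against the bound above. The scale $s\sqrt{\log(2+d/s^2)}$ is known from covariance thresholding \cite{KNV,DM}, and d'Orsi et al.\ \cite{dOrsi} showed that the basic SDP estimates the vector at this scale. Our results concern a fixed incomplete pattern, and the SDP solution itself has the right support, with no rounding step. Agterberg and Sulam \cite{AS} prove entrywise bounds for sparse PCA assuming that the support has been found, whereas we use entrywise bounds to find it.

\textbf{Paper Organization.}
Sections~\ref{sec:problem} and~\ref{sec:methods} set out the model, the program and the quantities in our conditions. Section~\ref{sec:results} states the results and two by-products. All proofs are in the appendix.

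\textbf{Notation.}
For a matrix $B$, we write $\|B\|_2$ for the spectral norm, $\|B\|_\infty=\max_i\sum_j|B_{ij}|$, and $\|B\|_{1,1}=\sum_{i,j}|B_{ij}|$. Sub-matrices are $B_{I,J}$, the pseudoinverse is $B^+$, and the eigenvalues are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$. For symmetric $B$, let $|B|=(B^2)^{1/2}$. The entrywise product is $\circ$, the all-ones vector is $\one$, and $[d]=\{1,\dots,d\}$. We identify a vector $v$ supported on $J$ with its restriction to $J$, and put $v_{\min}=\min_{i\in J}|v_i|$ and $v_{\max}=\max_{i\in J}|v_i|$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on the parameter $K$ of the statement at hand, and are universal if there is no such parameter.

\section{Problem Definition}\label{sec:problem}

We use the model of \cite{LSH}.

\textbf{Sparse Principal Component.}
The unknown symmetric matrix $M^*\in\mathbb R^{d\times d}$ has spectral gap $\bar\lambda=\lambda_1(M^*)-\lambda_2(M^*)>0$. Its unit leading eigenvector $u$ has support $J$ of size $s$, with $2\le s<d$.

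\textbf{Incomplete and Noisy Observation.}
A fixed symmetric matrix $A\in\{0,1\}^{d\times d}$, with $A_{J,J}\ne0$, marks the observed positions. The data are
\[
M=A\circ(M^*+N).
\]
The matrix $N$ is symmetric. Its entries on and above the diagonal are independent and symmetrically distributed, and $\mathbb E e^{\theta N_{ij}}\le e^{\sigma^2\theta^2/2}$ for all $\theta$.

\textbf{Goal.}
We say that a program \emph{recovers} $z\in\{\pm1\}^J$ if it has a unique optimal solution $\hat X$, and $\hat X=xx^\top$ for a vector $x$ with $\supp(x)=J$ and $\sign(x_J)=z$. This implies $\supp(\diag\hat X)=J$. The proof in \cite{LSH} also establishes recovery in this sense, with $z=\sign(u)$.

\section{Methods}\label{sec:methods}

\textbf{SDP Algorithm.}
For a tuning parameter $\rho\ge0$, the program is
\begin{equation}\label{eq:sdp}
\hat X=\underset{X\succeq0,\ \tr X=1}{\arg\max}\ \langle M,X\rangle-\rho\|X\|_{1,1}.
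\end{equation}

\textbf{Graph Properties.}
Let $\G$ be the graph with adjacency matrix $A$, and let $\G_{J,J}$, $\G_{J,J^c}$, $\G_{J^c,J^c}$ be the sub-graphs given by the three blocks. Degrees are row sums, so a loop counts once. The complement $\overline{\G}_{J,J}$ has adjacency matrix $\one\one^\top-A_{J,J}$. Writing $\Delta_{\max}$ and $\Delta_{\min}$ for the extreme degrees, put
\[
\Delta_J=\max_{i\in[d]}\sum_{j\in J}A_{ij},\qquad
\Do=\max\{\Delta_{\max}(\G_{J,J^c}),\Delta_{\max}(\G_{J^c,J^c})\}.
\]

\begin{definition}[Algebraic Connectivity and Irregularity \cite{LSH}]
The algebraic connectivity $\phi(\cdot)$ of a graph is the second-smallest eigenvalue of its Laplacian. We write $\phi=\phi(\G_{J,J})$, $p=\phi/s$, and
\[
\psi=\max\{\Delta_{\max}(\G_{J,J})-\phi,\ \Delta_{\max}(\overline\G_{J,J})-\phi(\overline\G_{J,J})\}.
\]
\end{definition}

The number $p\in[0,1]$ acts as an observation rate. By Lemma~\ref{lem:graph}, $\psi$ is nonnegative for every graph. It measures both unequal degrees and imperfect expansion. These have different effects on the program, so we separate them.

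\begin{definition}[Degree Spread and Mixing Factor]
For $i\in J$ let $D_i=s\sum_{j\in J}A_{ij}u_j^2$. For $\phi>0$, define
\[
\delta=\max_{i\in J}D_i-\min_{i\in J}D_i,\qquad
\ell=1+\frac{\log(s/\phi)}{\log(2+\phi/\psi)},
\]
with $\ell=1$ if $\psi=0$.
\end{definition}

We call $u$ \emph{flat} if $u_{\min}=u_{\max}$. In that case $D_i$ is the degree of $i$ in $\G_{J,J}$. In all cases $1\le\ell\le1+\log_2(1/p)$.

\textbf{Reference Matrix.}
The analysis in \cite{LSH} compares the observed block with $pM^*_{J,J}$. We leave the choice of comparison matrix free. It is used only in the analysis.

\begin{definition}[Reference and Entrywise Gap]\label{def:ref}
A symmetric matrix $H\in\mathbb R^{J\times J}$ is a \emph{reference} if
\[
\gamma:=\lambda_1(H)-\max\{\lambda_2(H),\lambda_1((A\circ M^*)_{J^c,J^c})\}>0
\]
and its unit leading eigenvector $v$ has no zero entry. Listing the rows in $J$ first, we then set
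\[
F=(A\circ M^*)_{[d],J}-\begin{pmatrix}H\\0\end{pmatrix},\qquad
R=(\lambda_1(H)I-H)^+,\qquad
\gamma_\infty=\min\{\gamma,1/\|R\|_\infty\}.
\]
\end{definition}

Since $\|R\|_\infty\le\sqrt s\|R\|_2$, the entrywise gap $\gamma_\infty$ always lies in $[\gamma/\sqrt s,\gamma]$.

\section{Main Results}\label{sec:results}

The main theorem applies to a general matrix $M^*$ and a general pattern.

\begin{theorem}\label{thm:main}
There are universal constants $c,c_0>0$ with the following property. Suppose that some reference satisfies $\|FR\|_\infty\le c$ and
\begin{equation}\label{eq:main}
\frac{\|Fv\|_\infty+\sigma v_{\max}\sqrt{\Delta_J\log s}+\sigma\sqrt{s\log(1+\Do/s^2)}}{\gamma_\infty}
+\frac{\|F\|_2+\sigma\sqrt{\log d}}{\gamma\sqrt s}\le c\,v_{\min}.
\end{equation}
Then \eqref{eq:sdp} with $\rho=c_0\gamma_\infty v_{\min}/\|v\|_1$ recovers $\sign(v)$ with probability at least $1-s^{-2}$. In particular, on this event $\hat X$ is unique and $\supp(\diag\hat X)=J$.
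\end{theorem}

The bound on $FR$ plays the role of the irrepresentable condition for the Lasso. For comparison, Theorem~1 of \cite{LSH} assumes
\begin{multline}\label{eq:old}
\psi\|M^*_{J,J}\|_2+\sigma\sqrt{\Delta_{\max}(\G_{J,J})\log s}+s\|M^*_{J^c,J}\|_2\\
+\frac{\|M^*_{J^c,J^c}\|_2}{\sqrt s}+\sigma s\sqrt{\Do\log d}\le c'p\bar\lambda u_{\min}.
\end{multline}
In its proof, $c'$ is at most $1/(2\sqrt2)$. It also depends on a number $\xi\ge0$ for which $\|(A\circ M^*)_{J^c,J^c}\|_2\le(1+\xi)\|M^*_{J^c,J^c}\|_2$.

\begin{proposition}\label{prop:old}
If $\phi>0$ and \eqref{eq:old} holds with $c'<\sqrt s/2$, then every entry of $J\times J$ is observed.
\end{proposition}

\begin{corollary}\label{cor:old}
Suppose that $\phi>0$ and $\Do\ge1$. If \eqref{eq:old} holds with $c'$ small enough in terms of $\xi$, then the hypotheses of Theorem~\ref{thm:main} hold with $H=M^*_{J,J}$.
\end{corollary}

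In the remaining case $\Do=0$, the observed set is exactly $J\times J$ and reveals $J$ by itself.

We next give explicit conditions that allow missing entries inside $J\times J$. For $k\ge1$, let
\[
\NN(k)=\sqrt{\Delta_J\log s}+k\sqrt{\log(1+\Do/k^2)}+\sqrt{\log d}.
\]

\begin{theorem}\label{thm:graph}
For every $K\ge1$ there is $c>0$ with the following property. Suppose that $\phi>0$, that $u_{\max}\le Ku_{\min}$, and that one of the following holds.
\begin{itemize}
\item[(a)] \emph{Dominant spike.} We have $M^*=\lambda uu^\top+W$ with $\lambda>0$, the graph satisfies $\delta\ell\le K\phi$, and
\[
\ell\sigma\NN(s)+\ell\|(A\circ W)_{[d],J}\|_\infty+\|A\circ W\|_2\le cp\lambda.
\]
\item[(b)] \emph{Incoherent block.} With $\lambda=\bar\lambda$, we have $\lambda_1(M^*)\ge\lambda/K$, and the diagonal entries of $|M^*_{J,J}|$ are at most $K\lambda/s$. The graph satisfies $\ell\le K$ and $\psi\le c\phi$, and
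\[
\sigma\NN(s)+\sqrt s\,\|(A\circ M^*-pM^*)_{J,J}\,u\|_\infty+\|(A\circ M^*)_{J^c,J}\|_\infty+\|(A\circ M^*)_{J^c,[d]}\|_2\le cp\lambda.
\]
\end{itemize}
Then, for each $\rho>0$ in the nonempty range \eqref{eq:window} below, \eqref{eq:sdp} recovers $\sign(u)$ with probability at least $1-s^{-2}$.
\end{theorem}

After enlarging $K$, the graph hypothesis in (a) holds in each of the following cases, where $\alpha>0$ is fixed.
\begin{itemize}
\item \emph{Dense patterns, $\phi\ge\alpha s$.} Here $\ell=O(1)$ and $\delta\le s$. No condition on the irregularity is needed.
\item \emph{Expanders, $\psi/\phi\le s^{-\alpha}$.} Here $\ell=O(1)$ and all degrees in $\G_{J,J}$ are at most $2\phi$. Non-bipartite Ramanujan graphs whose degree is any fixed power of $s$ are examples.
\item \emph{Connected regular patterns with flat $u$.} Here $\delta=0$, even when the degree is bounded. More generally, $\delta\le2\psi$ for flat $u$, so $\psi/\phi=O(1/\log(2/p))$ suffices.
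\end{itemize}
Part (b) allows $\lambda_2(M^*)$ to be any fixed fraction of $\lambda_1(M^*)$. Its second term asks that each observed row be representative of the full row in the direction $u$. Some condition on single rows is unavoidable: if all observed entries of a row of $M^*$ are zero, the data do not change when that row and column are set to zero.

To compare noise levels, take $M^*=\lambda uu^\top$ with flat $u$, Gaussian noise, at least $d$ observed entries, and a regular graph $\G_{J,J}$ with $\ell=O(1)$.

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Block $J\times J$ & Order of $p\lambda/\sigma$ required\\
\midrule
\cite[Theorem 1]{LSH} & fully observed & at least $s^{3/2}\sqrt{\Do\log d}$\\
\cite[Theorem 1]{LV}, applied to $A\circ M^*$ & incomplete & at least $s^{3/2}\sqrt{\log d}$\\
Theorem~\ref{thm:graph} & complete or incomplete & $\NN(s)$, which is at most $3s\sqrt{\log d}$\\
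\bottomrule
\end{tabular}
\end{center}

The second row uses conditions (6) and (8) of \cite{LV}. Their alternative condition (9) gives $s\sqrt{\log d}$, but it fails as soon as one entry of the block is imputed by zero. Our gain over both rows is much larger than the bound $3s\sqrt{\log d}$ suggests when $\Do\ll s^2$, because the middle term of $\NN(s)$ is at most $\sqrt{\Do}$.

The level $\NN(s)$ cannot be lowered.

\begin{theorem}\label{thm:lower}
For every $K\ge1$ there are $c>0$ and $s_0$ with the following property. Let $M^*=\lambda uu^\top$ with $\lambda>0$ and $u$ flat, and let the noise be Gaussian with variance $\sigma^2>0$. Suppose that $s\ge s_0$, $d\ge2s$, $\Do\ge1$, and that $\G_{J^c,J^c}$ has at least $(d-s)\Do/K$ edges other than loops. If
\[
\lambda\Delta_J/s\le c\sigma\NN(s),
\]
then for every $\rho\ge0$, \eqref{eq:sdp} recovers $\sign(u)$ with probability at most $1/2$.
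\end{theorem}

On every such pattern with $\Delta_J=O(\phi)$ and $\ell=O(1)$, Theorems~\ref{thm:graph} and~\ref{thm:lower} thus place the threshold for recovery at
\[
p\lambda\asymp\sigma\NN(s).
\]

\begin{remark}
When $\ell=O(1)$, the row-sum term in Theorem~\ref{thm:graph}(a) has the best order for any method. Let $s\ge3$, $u=\one_J/\sqrt s$ and $a=\lambda/s$, and let $k\notin J$ have $m\le s/2$ neighbors in $J$. Let $w$ be supported on $J$, equal to $a$ on these neighbors and to $-am/(s-m)$ on the rest of $J$. Put $W=e_kw^\top+we_k^\top+ae_ke_k^\top$. Then $Wu=0$ and $\|W\|_2\le a(\sqrt s+1)<\lambda$, so $u$ is the leading eigenvector of $\lambda uu^\top+W$. Yet this matrix has the same observed entries as $a\one_{J\cup\{k\}}\one_{J\cup\{k\}}^\top$. Here $\|(A\circ W)_{[d],J}\|_\infty=\lambda m/s$, which has order $p\lambda$ if $m\asymp\phi$.
\end{remark}

\textbf{Proof Technique.}
We use a primal-dual witness \cite{W,AW,LV}, with the candidate vector and the rank-one correction of the off-diagonal block taken from \cite{LSH22,LSH}. Three changes give the improvement. First, the candidate is compared with the eigenvector of a reference matrix, which may be far from $u$ while having the same signs. Second, this comparison is made entrywise, by the leave-one-out method \cite{ZB,AFWZ}. Third, the dual variable absorbs only the clipped noise, and the remainder is bounded in spectral norm, as in the thresholding arguments of \cite{DM,dOrsi}. The converse combines Fano's inequality with feasible points built from the noise, an idea used for complete data in \cite{KNV}.

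\subsection{By-products}

The link between the graph and the entrywise gap is the following deterministic result. Its proof uses the known relation between mixing times and norms of Laplacian pseudoinverses; see, for example, \cite{Cohen}.

\begin{theorem}\label{thm:perron}
Suppose that $u$ is positive on $J$, $u_{\max}\le Ku_{\min}$, $\phi>0$ and $\delta\ell\le K\phi$. Let $S=A_{J,J}\circ uu^\top$ have leading eigenvalue $\beta$ and positive unit leading eigenvector $v$. Then
\[
v_i\asymp s^{-1/2}\ \ (i\in J),\qquad \min\{\beta,\beta-\lambda_2(S)\}\gtrsim p,\qquad \|(\beta I-S)^+\|_\infty\lesssim\ell/p.
\]
\end{theorem}

The factor $s$ in the middle term of $\NN(s)$ arises because \eqref{eq:sdp} penalizes all $s$ entries in a row of the block, although at most $\Delta_J$ of them carry signal. A heavier penalty on the observed positions removes this loss.

\begin{theorem}\label{thm:extra}
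Subtract $\tau\|A\circ X\|_{1,1}$ from the objective of \eqref{eq:sdp}, where $\tau=\sigma\sqrt{2\log(1+\Do/\Delta_J^2)}$. For this program, Theorem~\ref{thm:graph} holds with $\NN(\Delta_J)$ in place of $\NN(s)$, both in its hypotheses and in \eqref{eq:window}.
\end{theorem}

The function $\NN$ is nondecreasing and $\Delta_J\le s$, so this condition is never more demanding, up to the constant.

\subsection{Choice of the Tuning Parameter}

Let $\zeta=\|(A\circ W)_{[d],J}\|_\infty$ in case (a) of Theorem~\ref{thm:graph}, and $\zeta=\|(A\circ M^*)_{J^c,J}\|_\infty$ in case (b). The admissible range is
\begin{equation}\label{eq:window}
C_K\big(\zeta+\sigma\NN(s)\big)\le s\rho\le\frac{p\lambda}{C_K\ell},
\end{equation}
where $C_K$ depends only on $K$. Like the theoretical choice in \cite{LSH}, it involves unknown quantities. For a rank-one matrix $\zeta=0$, so the lower endpoint does not depend on the signal strength.

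\section{Concluding Remarks}

The zero-imputed SDP recovers the support under fixed patterns that omit most of the signal block, and its noise threshold is now known up to a constant for flat spikes on balanced, well-mixing patterns. Two questions remain. We do not know whether the factor $\ell$, or the gap between $\phi$ and $\Delta_J$, is needed on other patterns. Also, Theorem~\ref{thm:lower} concerns rank-one solutions with correct signs, which is what both \cite{LSH} and our theorems produce. It does not exclude a solution of another form whose diagonal has support $J$ at a higher noise level.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Write $E=A\circ N$. We prove a statement that also covers Theorem~\ref{thm:extra}. For $\rho>0$ and $\tau\ge0$, consider
\begin{equation}\label{eq:sdp2}
\max_{X\succeq0,\ \tr X=1}\ \langle M,X\rangle-\sum_{i,j}(\rho+\tau A_{ij})|X_{ij}|.
\end{equation}

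\begin{proposition}\label{prop:general}
There is a universal $c_0>0$ with the following property. Let $H$ be a reference and $z=\sign(v)$. Modify $F$ by subtracting $\tau A_{J,J}\circ zz^\top$ from its rows in $J$. Put
\[
b=\rho\|v\|_1,\qquad t=\tau+\rho/2,\qquad \nu=\sigma\sqrt{\Delta_J\log(s(1+\Do))}.
\]
Suppose that
\begin{align}
&\|FR\|_\infty\le c_0,\label{eq:A1}\\
&\|Fv\|_\infty+\nu v_{\max}\le c_0b,\qquad b\le c_0\gamma_\infty v_{\min},\label{eq:A2}\\
&\|F\|_2+\sigma\sqrt{\Do}\,e^{-t^2/(4\sigma^2)}+\sigma\sqrt{\log d}\le c_0\gamma\sqrt s\,v_{\min},\label{eq:A3}
\end{align}
where the terms containing $\sigma$ are zero if $\sigma=0$. Then \eqref{eq:sdp2} recovers $z$ with probability at least $1-s^{-2}$.
\end{proposition}

Conjugation by a diagonal sign matrix preserves the program and the noise assumptions, so we may take $v>0$. Below, $C$ denotes universal constants that do not depend on $c_0$, and $c_0$ is small. Let $F_J$ and $F_{J^c}$ be the two row blocks of $F$; the first is symmetric. From $\sqrt s\,v_{\min}\le1$, $sv_{\min}\le\|v\|_1$, \eqref{eq:A2} and \eqref{eq:A3}, we get
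\begin{equation}\label{eq:small}
s\rho\le c_0\gamma_\infty,\qquad \nu\le c_0\gamma_\infty,\qquad \|F_Jv\|_2\le c_0\gamma_\infty,\qquad \|F\|_2\le c_0\gamma.
\end{equation}
We will use four events, each failing with probability at most $s^{-4}$. Their intersection has probability at least $1-s^{-2}$.

\subsubsection*{Step 1: The Primal Candidate}

Let
\[
Y=M_{J,J}-\tau A_{J,J}-\rho\one\one^\top=H+F_J+E_{J,J}-\rho\one\one^\top.
\]
Let $\mu=\lambda_1(Y)$, and let $x$ be a unit leading eigenvector with $\alpha:=\langle x,v\rangle\ge0$. The first event, given by Lemma~\ref{lem:norm}, is $\|E_{J,J}\|_2\le C\nu$. On it, \eqref{eq:small} gives $\|Y-H\|_2\le Cc_0\gamma\le\gamma/4$. Weyl's inequality and Lemma~\ref{lem:dk} then give $\|x-v\|_2\le Cc_0$, so $\alpha\ge3/4$.

\begin{lemma}\label{lem:loo}
Outside a further event of probability at most $s^{-4}$, we have $\|E_{J,J}x\|_\infty\le C\nu\|x\|_\infty$.
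\end{lemma}

\begin{proof}
For $i\in J$, form $Y^{(i)}$ from $Y$ by setting row and column $i$ of $E_{J,J}$ to zero. Let $(\mu^{(i)},x^{(i)})$ be a leading eigenpair of $Y^{(i)}$, with $\|x^{(i)}\|_2=1$. The row $E_{i,J}$ is independent of $x^{(i)}$ and has at most $\Delta_J$ observed positions. The sub-Gaussian tail bound and a union bound give the second event:
\[
|E_{i,J}x^{(i)}|\le C\nu\|x^{(i)}\|_\infty\quad\text{for all }i\in J.
\]
On the first two events,
\[
\|(Y-\mu^{(i)}I)x^{(i)}\|_2=\|(Y-Y^{(i)})x^{(i)}\|_2\le|E_{i,J}x^{(i)}|+\|E_{i,J}\|_2|x^{(i)}_i|\le C\nu\|x^{(i)}\|_\infty.
\]
Zeroing a row and column does not increase the norm of $E_{J,J}$. Hence $\|Y^{(i)}-H\|_2\le\gamma/4$ and $\mu^{(i)}-\lambda_2(Y)\ge\gamma/2$. By Lemma~\ref{lem:dk} and \eqref{eq:small}, for a suitable sign of $x^{(i)}$,
\[
\|x-x^{(i)}\|_2\le\frac{C\nu}{\gamma}\|x^{(i)}\|_\infty\le\tfrac12\|x^{(i)}\|_\infty.
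\]
Thus $\|x^{(i)}\|_\infty\le2\|x\|_\infty$, and $|E_{i,J}x|\le|E_{i,J}x^{(i)}|+\|E_{i,J}\|_2\|x-x^{(i)}\|_2\le C\nu\|x\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:sign}
On the first two events, $v/2\le x\le2v$ entrywise and $\|Fx\|_\infty\le3c_0b$.
\end{lemma}

\begin{proof}
Write $x=\alpha v+w$ with $w\perp v$, and put $\eta=\mu-\lambda_1(H)$. The equation $Yx=\mu x$ reads
\[
(\lambda_1(H)I-H)w=(Y-H)x-\eta x.
\]
Taking the inner product with $v$ gives $\alpha|\eta|\le\|F_Jv\|_2+\|E_{J,J}\|_2+s\rho$, so $|\eta|\le Cc_0\gamma_\infty$. Applying $R$ instead, and using $Rv=0$, gives
\[
w=Ry,\qquad y:=F_Jx+E_{J,J}x-\rho(\one^\top x)\one-\eta w.
\]
In particular $\|w\|_\infty\le\|y\|_\infty/\gamma_\infty$. By \eqref{eq:A1}, \eqref{eq:A2}, \eqref{eq:small} and Lemma~\ref{lem:loo},
\begin{align*}
\|Fx\|_\infty&\le\|Fv\|_\infty+\|FRy\|_\infty\le c_0b+c_0\|y\|_\infty,\\
\|E_{J,J}x\|_\infty&\le C\nu(v_{\max}+\|w\|_\infty)\le Cc_0b+Cc_0\|y\|_\infty,\\
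\rho|\one^\top x|&\le b+s\rho\|w\|_\infty\le b+c_0\|y\|_\infty,\\
|\eta|\,\|w\|_\infty&\le Cc_0\|y\|_\infty.
\end{align*}
Adding these, $\|y\|_\infty\le(1+Cc_0)b+Cc_0\|y\|_\infty$, so $\|y\|_\infty\le2b$. The first line now gives $\|Fx\|_\infty\le3c_0b$. Also $\|w\|_\infty\le2b/\gamma_\infty\le2c_0v_{\min}$, which together with $\alpha\in[3/4,1]$ gives the bounds on $x$.
\end{proof}

\subsubsection*{Step 2: The Dual Certificate}

Let $T_{ij}=\sign(E_{ij})\max\{|E_{ij}|-t,0\}$ for $(i,j)\notin J\times J$, and let $T_{J,J}=0$. This matrix is supported on a graph of degree at most $2\Do$. Lemma~\ref{lem:norm} and \eqref{eq:A3} give the third event:
\begin{equation}\label{eq:T}
\|T\|_2\le Cc_0\gamma\sqrt s\,v_{\min}.
\end{equation}
Each $T_{ij}$ is symmetric and $|T_{ij}|\le|N_{ij}|$, so $\mathbb Ee^{\theta T_{ij}}=\mathbb E\cosh(\theta T_{ij})\le e^{\sigma^2\theta^2/2}$. The matrix $T$ is independent of $x$. At most $s\Do$ rows of $T_{J^c,J}$ contain an observed position, and each contains at most $\Delta_J$ of them. A union bound therefore gives the fourth event, $\|T_{J^c,J}x\|_\infty\le C\nu\|x\|_\infty$.

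Put $r=(F_{J^c}+T_{J^c,J})x$. By Lemma~\ref{lem:sign} and \eqref{eq:A2},
\[
\|r\|_\infty\le Cc_0b\le b/4\le\rho\|x\|_1/2.
\]
Define a symmetric matrix $Z$ by
\[
Z_{J,J}=\rho\one\one^\top+\tau A_{J,J},\qquad
Z_{J^c,J}=(E-T)_{J^c,J}+\frac{r\one^\top}{\|x\|_1},\qquad
Z_{J^c,J^c}=(E-T)_{J^c,J^c}.
\]
Outside $J\times J$ we have $|E_{ij}-T_{ij}|\le tA_{ij}$. Hence $|Z_{ij}|\le\rho+\tau A_{ij}$ for all $i,j$. Moreover,
\[
M-Z=\begin{pmatrix}Y&B^\top\\B&(A\circ M^*+T)_{J^c,J^c}\end{pmatrix},\qquad
B=(F_{J^c}+T_{J^c,J})\Big(I-\frac{x\one^\top}{\|x\|_1}\Big).
\]
Since $x>0$, we have $Bx=0$. So $\hat x=(x,0)$ is an eigenvector of $M-Z$ with eigenvalue $\mu$.

The last factor of $B$ has norm at most $1+\sqrt s/\|x\|_1\le3/(\sqrt s\,v_{\min})$. By \eqref{eq:A3} and \eqref{eq:T}, $\|B\|_2\le Cc_0\gamma$. Thus $M-Z$ is within $Cc_0\gamma\le\gamma/4$, in spectral norm, of the block diagonal matrix with blocks $H$ and $(A\circ M^*)_{J^c,J^c}$. Weyl's inequality gives
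\[
\lambda_2(M-Z)\le\lambda_1(H)-3\gamma/4<\lambda_1(H)-\gamma/4\le\mu.
\]
Therefore $\mu$ is the largest eigenvalue of $M-Z$, and it is simple.

\subsubsection*{Step 3: Final Result}

For every feasible $X$, the objective of \eqref{eq:sdp2} is at most $\langle M-Z,X\rangle\le\mu$. The last inequality is strict unless $X=\hat x\hat x^\top$. At this point the objective equals $x^\top Yx=\mu$, because $x>0$. This proves Proposition~\ref{prop:general}.

To deduce the theorem we use two elementary bounds. Since $s(1+\Do)\le s^3(1+\Do/s^2)$,
\begin{equation}\label{eq:nu}
\nu\le\sigma\sqrt{3\Delta_J\log s}+\sigma\sqrt{\Delta_J\log(1+\Do/s^2)}.
\end{equation}
Since $y/(1+y)\le\log(1+y)$ for $y\ge0$,
\begin{equation}\label{eq:tail}
t\ge\sigma\sqrt{2\log(1+\Do/k^2)}\quad\Longrightarrow\quad
\sigma\sqrt{\Do}\,e^{-t^2/(4\sigma^2)}\le\sigma k\sqrt{\log(1+\Do/k^2)}.
\end{equation}
Take $\tau=0$ and $\rho$ as in Theorem~\ref{thm:main}, so that $b=c_0\gamma_\infty v_{\min}$, and take $c=c_0^2/3$. Condition \eqref{eq:A1} is assumed. Condition \eqref{eq:A2} follows from \eqref{eq:main}, \eqref{eq:nu} and $v_{\max}\sqrt{\Delta_J}\le\sqrt s$. Finally, \eqref{eq:main} gives
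\[
\rho\ge b/\sqrt s\ge3\sigma\sqrt{\log(1+\Do/s^2)}.
\]
So \eqref{eq:tail} applies with $k=s$, and by \eqref{eq:main} the middle term of \eqref{eq:A3} is at most $c\gamma_\infty\sqrt s\,v_{\min}$. The other two terms sum to at most $c\gamma\sqrt s\,v_{\min}$. Hence \eqref{eq:A3} holds. \qed

\section{Proofs of Proposition \ref{prop:old} and Corollary \ref{cor:old}}

The vector $u$ is the leading eigenvector of $M^*_{J,J}$. By interlacing, the spectral gap of $M^*_{J,J}$ is at least $\bar\lambda$, so $\|M^*_{J,J}\|_2\ge\bar\lambda/2$.

If $A_{ij}=0$ for some $i,j\in J$, then Lemma~\ref{lem:graph} gives $\psi\ge|A_{ij}-p|=p$. The left side of \eqref{eq:old} is then at least $p\bar\lambda/2$, and the right side is at most $c'p\bar\lambda/\sqrt s$. This forces $c'\ge\sqrt s/2$ and proves Proposition~\ref{prop:old}.

In Corollary~\ref{cor:old} we therefore have $p=1$ and $\Delta_J=s$. For $H=M^*_{J,J}$ we get $v=u$, $F_J=0$ and $F_{J^c}=(A\circ M^*)_{J^c,J}$. Vectors supported on $J^c$ are orthogonal to $u$, so $\lambda_2(M^*)\ge-\|M^*_{J^c,J^c}\|_2$. Hence
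\[
\gamma\ge\bar\lambda-(2+\xi)\|M^*_{J^c,J^c}\|_2\ge(1-(2+\xi)c')\bar\lambda\ge\bar\lambda/2,
\qquad \gamma_\infty\ge\frac{\bar\lambda}{2\sqrt s}.
\]
Put $m=\|M^*_{J^c,J}\|_2$. Every row and every column of $F$ has Euclidean norm at most $m$. Thus $\|Fv\|_\infty\le m$, $\|F\|_2\le\sqrt s\,m$, and $\|FR\|_\infty\le\sqrt s\,m/\gamma\le2c'$. The left side of \eqref{eq:main} is at most
\[
\frac{2}{\bar\lambda}\Big(\sqrt s\,m+\sigma s\sqrt{\log s}+\sigma\sqrt{\Do}+m+\sigma\sqrt{\log d}\Big)
\lesssim\frac{sm+\sigma s\sqrt{\Do\log d}}{\bar\lambda}\le c'u_{\min}.
\]
Taking $c'$ small completes the proof. \qed

\section{Proofs of Theorems \ref{thm:graph} and \ref{thm:extra}}

We may take $u>0$ on $J$. Implicit constants depend on $K$ but not on $c$. In each case we find a reference with
\begin{equation}\label{eq:good}
v>0,\qquad v_i\asymp s^{-1/2},\qquad \gamma\gtrsim p\lambda,\qquad \gamma_\infty\gtrsim p\lambda/\ell.
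\end{equation}

\subsubsection*{Step 1: The Reference in Case (a)}

Take $H=\lambda A_{J,J}\circ uu^\top$, so that $F=(A\circ W)_{[d],J}$. We have $\|(A\circ M^*)_{J^c,J^c}\|_2\le\|A\circ W\|_2\le cp\lambda$. For small $c$, \eqref{eq:good} follows from Theorem~\ref{thm:perron}.

\subsubsection*{Step 2: The Reference in Case (b)}

Rescale so that $p\lambda=1$, and put $\Sigma=M^*_{J,J}$ and $\epsilon=\psi/\phi\le c$. Take
\[
H=A_{J,J}\circ\Sigma=p\Sigma+\Theta,\qquad \Theta=(A_{J,J}-p\one\one^\top)\circ\Sigma.
\]
Then $F_J=0$ and $F_{J^c}=(A\circ M^*)_{J^c,J}$.

We bound $\|\Theta\|_2$ as in \cite{BJ,LSH}. If $\Sigma=\sum_j\theta_jq_jq_j^\top$ is a spectral decomposition and $\|y\|_2=1$, then Lemma~\ref{lem:graph} gives
\[
|y^\top\Theta y|\le\psi\sum_j|\theta_j|\,\|y\circ q_j\|_2^2=\psi\sum_iy_i^2|\Sigma|_{ii}\le K\epsilon.
\]
Write $\beta=\lambda_1(H)$. For small $c$, Weyl's inequality and Lemma~\ref{lem:dk} give
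\[
|\beta-p\lambda_1(M^*)|\le K\epsilon,\qquad \beta\ge\frac1{2K},\qquad \gamma\gtrsim1,\qquad \|v-u\|_2\lesssim\epsilon.
\]

We claim that
\begin{equation}\label{eq:neumann}
\|(\beta I-\Theta)^{-1}\|_\infty\lesssim1.
\end{equation}
If $\epsilon=0$ then $\Theta=0$, so assume $\epsilon>0$. By Cauchy--Schwarz, $|\Sigma_{ij}|\le(|\Sigma|_{ii}|\Sigma|_{jj})^{1/2}\le K/\phi$. Degrees in $\G_{J,J}$ are at most $\phi+\psi\le2\phi$, so
\[
\sum_{j\in J}(A_{ij}-p)^2\le\sum_{j\in J}|A_{ij}-p|\le3\phi\qquad(i\in J).
\]
Hence $\|\Theta\|_\infty\le3K$, and the rows of $\Theta$ have Euclidean norm at most $K\sqrt{3/\phi}$. The hypothesis $\ell\le K$ gives $s/\phi\le(2+1/\epsilon)^K\le\epsilon^{-2K}$. For $j\ge1$ we therefore have the two bounds
\[
\|\Theta^j\|_\infty\le(3K)^j,\qquad
\|\Theta^j\|_\infty\le\sqrt s\cdot K\sqrt{3/\phi}\cdot(K\epsilon)^{j-1}\le\sqrt3K^j\epsilon^{j-1-K}.
\]
In the series $\sum_{j\ge0}\beta^{-j-1}\Theta^j$, use the first bound for $j\le\lceil K\rceil$ and the second for larger $j$. The tail is dominated by a geometric series with bounded first term and ratio $2K^2\epsilon\le1/2$. This proves \eqref{eq:neumann}.

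The rows of $p\Sigma$ have Euclidean norm at most $K/\sqrt s$, and
\[
(\beta I-\Theta)(v-u)=p\Sigma(v-u)+(p\lambda_1(M^*)-\beta)u+\Theta u.
\]
By hypothesis $\|\Theta u\|_\infty\le c/\sqrt s$. So \eqref{eq:neumann} gives $\|v-u\|_\infty\lesssim c/\sqrt s$, and the first two claims of \eqref{eq:good} follow.

Finally, let $\|y\|_\infty\le1$ and $w=Ry$. Then $\|w\|_2\le\sqrt s/\gamma\lesssim\sqrt s$, and
\[
(\beta I-\Theta)w=p\Sigma w+(I-vv^\top)y.
\]
The entries of the right side are $O(1)$, so $\|w\|_\infty\lesssim1$. Thus $\|R\|_\infty\lesssim1$, which completes \eqref{eq:good}.

\subsubsection*{Step 3: Final Result}

For Theorem~\ref{thm:graph} let $k=s$ and $\tau=0$. For Theorem~\ref{thm:extra} let $k=\Delta_J$, with $\tau$ as stated there. In the latter case, the modification of $F$ in Proposition~\ref{prop:general} changes $\|F\|_\infty$ and $\|F\|_2$ by at most $\tau\Delta_J\le\sqrt2\sigma\NN(k)$. In both cases, the hypotheses, \eqref{eq:nu} and $\sqrt{\Delta_J}\le k\le s$ give
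\[
\|F\|_\infty+\nu\lesssim\zeta+\sigma\NN(k)\lesssim cp\lambda/\ell,\qquad \|F\|_2\lesssim cp\lambda.
\]
Choose $C_K$ large, and then $c$ small. The range \eqref{eq:window} is then nonempty. Condition \eqref{eq:A1} holds because $\|FR\|_\infty\le\|F\|_\infty/\gamma_\infty\lesssim c$. By \eqref{eq:good} we have $b\asymp\rho\sqrt s$, so the two inequalities in \eqref{eq:A2} follow from the two sides of \eqref{eq:window}.

The premise of \eqref{eq:tail} holds by the lower bound in \eqref{eq:window} for Theorem~\ref{thm:graph}, and by the choice of $\tau$ for Theorem~\ref{thm:extra}. The left side of \eqref{eq:A3} is thus at most $\|F\|_2+\sigma\NN(k)\lesssim cp\lambda$, while the right side is $\gtrsim p\lambda$. Proposition~\ref{prop:general} gives both theorems. \qed

\section{Proof of Theorem \ref{thm:lower}}

Conjugation by a diagonal sign matrix preserves the law of the noise and commutes with \eqref{eq:sdp}. So the probability of recovering $\sign(u)$ is the same for all flat $u$ supported on $J$, and we take $u>0$. Put
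\[
a=\lambda/s,\qquad \NN=\NN(s),\qquad y=\Do/s^2,\qquad Q=s\sqrt{\log(1+y)}.
\]
Let $\epsilon\le1/24$ be a constant depending on $K$, fixed at the end, and let $c=\epsilon/3$. The hypothesis is $a\Delta_J\le c\sigma\NN$.

\subsubsection*{Case 1: $\sqrt{\Delta_J\log s}\ge\epsilon\NN$}

Let $\mathbb P_0$ be the law of $M$. For $j\in J$, let $\mathbb P_j$ be its law after the sign of $u_j$ is reversed. This changes the means of at most $\Delta_J$ independent observations, each by $2a$. Hence
\[
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le2a^2\Delta_J/\sigma^2\le2(c/\epsilon)^2\log s\le\tfrac14\log s.
\]
By Fano's inequality, any rule identifies a uniformly chosen $j$ with probability at most $1/4+\log2/\log s$, which is at most $1/2$ for $s\ge16$. Recovering the signs identifies $j$, since the $s$ sign patterns are distinct up to a global sign. The recovery probability is the same under all these laws, so it is at most $1/2$.

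\subsubsection*{Case 2: $\sqrt{\Delta_J\log s}<\epsilon\NN$}

Here ``with high probability'' means with probability tending to one as $s\to\infty$, uniformly over the other parameters for fixed $K$. We show that recovery is incompatible with finitely many such events.

Suppose that recovery occurs, with optimal value $\mu$ and $x>0$ on $J$. Then $x$ maximizes the quadratic form of $M_{J,J}-\rho\one\one^\top$ over positive unit vectors. These form an open subset of the sphere, so $(M_{J,J}-\rho\one\one^\top)x=\mu x$. Summing the coordinates gives
\[
(\mu+s\rho)\|x\|_1=\one^\top M_{J,J}x\le\|x\|_1\max_{j\in J}(M_{J,J}\one)_j.
\]
With probability at least $1-1/s$, the maximum is at most $a\Delta_J+2\sigma\sqrt{\Delta_J\log s}$. Therefore
\begin{equation}\label{eq:upper}
\mu+s\rho\le3\epsilon\sigma\NN.
\end{equation}

\emph{A feasible point on one edge.}
There are at least $d/(2K)$ edges in $J^c$ other than loops. With high probability, the one with the largest $|E_{ij}|$ has $|E_{ij}|\ge\sigma\sqrt{\log d}$. The diagonal is independent of this choice, so with high probability also $E_{ii}+E_{jj}\ge-\sigma\sqrt{\log d}$. Evaluating the objective at $ww^\top$, where $w=(e_i+\sign(E_{ij})e_j)/\sqrt2$, gives $\mu+2\rho\ge\frac12\sigma\sqrt{\log d}$. With \eqref{eq:upper}, this yields
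\[
\sqrt{\log d}\le6\epsilon\NN,\qquad (s-2)\rho\le3\epsilon\sigma\NN.
\]
These two inequalities are deterministic. If either fails, we are done. Otherwise
\begin{equation}\label{eq:Q}
Q\ge(1-7\epsilon)\NN\ge\NN/2,\qquad \log d\le Q^2,\qquad \rho\le\frac{12\epsilon\sigma Q}{s}\le\frac\sigma2\sqrt{\log(1+y)}.
\end{equation}

\emph{A feasible point on all large entries.}
Let $h=1+\frac12\sqrt{\log(1+y)}$, so that $\sigma h\ge\rho+\sigma$. For a standard Gaussian $g$, let
\[
q=\mathbb P(|g|\ge h)\gtrsim e^{-h^2}\gtrsim(1+y)^{-1/2}.
\]
Since $y/\sqrt{1+y}\ge\log(1+y)$, we have $q\Do\gtrsim Q^2\ge\log d$.

Let $n=d-s$. Define a matrix $V$ on $J^c\times J^c$ with zero diagonal by setting $V_{ij}=\sign(E_{ij})$ if $|E_{ij}|\ge\sigma h$, and $V_{ij}=0$ otherwise. By Chebyshev's inequality and Lemma~\ref{lem:norm}, with high probability
\[
\|V\|_{1,1}\ge nq\Do/K,\qquad \|V\|_2\lesssim\sqrt{q\Do},\qquad \tr E_{J^c,J^c}\ge-n\sigma.
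\]
The matrix $(I+V/\|V\|_2)/n$, padded with zeros, is feasible. Hence
\[
\mu\ge\frac{\tr E_{J^c,J^c}}{n}-\rho+\frac{\sum_{i,j}|V_{ij}|(|E_{ij}|-\rho)}{n\|V\|_2}\ge-\sigma-\rho+c_1\sigma Q,
\]
where $c_1>0$ depends only on $K$. By \eqref{eq:Q}, $\mu+\rho\ge c_1\sigma\NN/4$ for large $s$. This contradicts \eqref{eq:upper} if $\epsilon<c_1/12$. \qed

\section{Proof of Theorem \ref{thm:perron}}

In this section $A$ stands for $A_{J,J}$, and $\Delta=\Delta_{\max}(\G_{J,J})$. Since $su_j^2\asymp1$, each $D_i$ is comparable to the degree of $i$, which is at least $\phi/2$ by Lemma~\ref{lem:graph}. As $\delta\le K\phi$, all the degrees and all the $D_i$ are comparable to $\Delta$.

\subsubsection*{Step 1: Mixing of Weighted Walks}

\begin{lemma}\label{lem:mix}
Let $h\in\mathbb R^J$ be positive with $h_{\max}\lesssim h_{\min}$. Let $P_{ij}=A_{ij}h_j/(Ah)_i$, with stationary distribution $\pi$. Then $1-\lambda_2(P)\gtrsim\phi/\Delta$. Moreover, there is a product $\Pi$ of $k\lesssim\ell\Delta/\phi$ factors, each equal to $P$ or $(I+P)/2$, such that
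\[
\pi_j/2\le\Pi_{ij}\le3\pi_j/2\quad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
The chain is reversible with $\pi_i\propto h_i(Ah)_i$. So $\pi_i\asymp1/s$ and $P_{ij}\asymp A_{ij}/\Delta$. For any vector $f$,
\[
\sum_{i,j}\pi_iP_{ij}(f_i-f_j)^2\gtrsim\frac{\phi}{s\Delta}\min_{m\in\mathbb R}\sum_i(f_i-m)^2\gtrsim\frac\phi\Delta\operatorname{Var}_\pi(f).
\]
This gives the first claim. If $\psi=0$, then $A=\one\one^\top$ by Lemma~\ref{lem:graph}, and $\Pi=P$ works. Assume $\psi>0$.

The matrix $P$ is similar to $\Gamma A\Gamma$, where $\Gamma$ is diagonal with $\Gamma_{ii}^2=h_i/(Ah)_i\asymp1/\Delta$. By Lemma~\ref{lem:graph}, $\Gamma A\Gamma$ is within $O(\psi/\Delta)$ of a positive semidefinite matrix of rank one. So every eigenvalue of $P$ except the first has modulus $O(\psi/\phi)$.

If $\phi/\psi$ exceeds a large constant, let $P_0=P$ and $r=(2+\phi/\psi)^{-1/2}$. Otherwise let $P_0=(I+P)/2$ and $r=1-c_2\phi/\Delta$, with $c_2>0$ small. In both cases, the eigenvalues of $P_0$ other than the first have modulus at most $r$, and
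\[
\log(1/r)\gtrsim(\phi/\Delta)\log(2+\phi/\psi).
\]
Let $g_i(j)=P_{ij}/\pi_j$. This function has $\pi$-mean one, and $\|g_i\|_{L^2(\pi)}^2\le\max_jg_i(j)\lesssim s/\phi$. By reversibility, for a constant $C\ge1$,
\[
\Big|\frac{(PP_0^mP)_{ij}}{\pi_j}-1\Big|=\big|\langle g_i-\one,P_0^m(g_j-\one)\rangle_\pi\big|\le Cr^m\frac s\phi.
\]
Take $m=\lceil\log(2Cs/\phi)/\log(1/r)\rceil$ and $\Pi=PP_0^mP$. Then $k=m+2\lesssim\ell\Delta/\phi$.
\end{proof}

\subsubsection*{Step 2: The Leading Eigenvector}

The graph is connected, so $v>0$ by the Perron--Frobenius theorem. Apply Lemma~\ref{lem:mix} with $h=u\circ u$, and let $f_i=v_i/u_i$. The equation $Sv=\beta v$ becomes
\[
s\beta f_i=D_i(Pf)_i.
\]
Evaluating it where $f$ is smallest and largest gives $\min_iD_i\le s\beta\le\max_iD_i$. In particular $\beta\asymp\Delta/s\gtrsim p$.

Let $\omega=\max_iD_i/\min_iD_i=1+O(\delta/\Delta)$. Then $\omega^{-1}f\le Pf\le\omega f$ entrywise, and the same holds for $(I+P)/2$. Iterating gives $\omega^{-k}f\le\Pi f\le\omega^kf$. The entries of $\Pi f$ differ by a factor of at most three, so
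\[
f_{\max}/f_{\min}\le3\omega^{2k}\le3\exp(O(\delta\ell/\phi))\lesssim1.
\]
Hence $v_i\asymp s^{-1/2}$.

\subsubsection*{Step 3: The Two Gaps}

By Step 2, we may apply Lemma~\ref{lem:mix} again with $h=u\circ v$. Now $P_{ij}=S_{ij}v_j/(\beta v_i)$ and $\pi_i=v_i^2$. Since $P$ is similar to $S/\beta$, we get $\beta-\lambda_2(S)\gtrsim\beta\phi/\Delta\gtrsim p$.

Write $\osc f=\max_if_i-\min_if_i$. The bound $\Pi_{ij}\ge\pi_j/2$ gives $\osc(\Pi f)\le\frac12\osc f$. Telescoping over the $k$ stochastic factors gives $\|f-\Pi f\|_\infty\le k\|(I-P)f\|_\infty$. Together,
\[
\osc f\le4k\|(I-P)f\|_\infty\quad\text{for every }f.
\]
Let $\|y\|_\infty\le1$, $w=(\beta I-S)^+y$ and $f_i=w_i/v_i$. Then $\sum_i\pi_if_i=\langle v,w\rangle=0$, so $\|f\|_\infty\le\osc f$. Also,
\[
\beta((I-P)f)_i=\frac{((I-vv^\top)y)_i}{v_i}=O(\sqrt s).
\]
Therefore $\|w\|_\infty\le v_{\max}\|f\|_\infty\lesssim k/\beta\lesssim\ell/p$. \qed

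\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:graph}
Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme degrees of $\G_{J,J}$. Then
\[
\|A_{J,J}-p\one\one^\top\|_2\le\psi,\qquad \Delta_{\max}-\Delta_{\min}\le2\psi,\qquad \phi\le\min\{s,2\Delta_{\min}\}.
\]
\end{lemma}

\begin{proof}
Let $L$ be the Laplacian of $\G_{J,J}$, and let $\bar\phi=\phi(\overline\G_{J,J})$. The Laplacians of the graph and its complement sum to $sI-\one\one^\top$. So the eigenvalues of $L$ on $\one^\perp$ lie in $[\phi,s-\bar\phi]$, and so do all eigenvalues of $L+p\one\one^\top$. Subtracting the latter matrix from the diagonal matrix of degrees gives
\[
-(s-\Delta_{\min}-\bar\phi)I\preceq A_{J,J}-p\one\one^\top\preceq(\Delta_{\max}-\phi)I.
\]
The two quantities in parentheses are those defining $\psi$, which proves the first claim. Their sum is at least $\Delta_{\max}-\Delta_{\min}$, because $\phi+\bar\phi\le s$. Finally, the degree of each vertex $i$ is at least $L_{ii}\ge\phi-p\ge\phi/2$.
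\end{proof}

\begin{lemma}[Davis--Kahan Bound]\label{lem:dk}
Let $x$ be a unit leading eigenvector of a symmetric matrix $Y$. For any unit vector $x'$ and any $\mu'>\lambda_2(Y)$,
\[
\min_\pm\|x\pm x'\|_2\le\frac{\sqrt2\,\|(Y-\mu'I)x'\|_2}{\mu'-\lambda_2(Y)}.
\]
\end{lemma}

\begin{proof}
Let $w$ be the component of $x'$ orthogonal to $x$. Expanding in an eigenbasis gives $\|(Y-\mu'I)x'\|_2\ge(\mu'-\lambda_2(Y))\|w\|_2$. Also $\min_\pm\|x\pm x'\|_2^2=2-2|\langle x,x'\rangle|\le2\|w\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $T$ be a symmetric $n\times n$ matrix, $n\ge2$, supported on a fixed graph of maximum degree $\Delta$. Suppose that its entries on and above the diagonal are independent and symmetrically distributed, and that $\mathbb ET_{ij}^{2m}\le q(2m-1)!!$ for some $q\in(0,1]$ and all $m\ge1$. Then, with probability at least $1-n^{-4}$,
\[
\|T\|_2\le C\big(\sqrt{q\Delta}+\sqrt{\log n}\big).
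\]
If instead $T_{ij}=\sign(N_{ij})\max\{|N_{ij}|-t,0\}$ on the edges, with $t\ge0$, then with the same probability
\[
\|T\|_2\le C\sigma\big(\sqrt\Delta\,e^{-t^2/(4\sigma^2)}+\sqrt{\log n}\big).
\]
\end{lemma}

\begin{proof}
We use the following consequence of \cite[Proposition 2.1 and Lemma 2.2]{BvH}. Let $G$ be symmetric with $G_{ij}=b_{ij}g_{ij}$, where the $g_{ij}$, $i\le j$, are independent standard Gaussians and the fixed coefficients $b_{ij}\in\{0,1\}$ have largest row sum $D$. Then, for every integer $k\ge2$,
\[
\mathbb E\tr G^{2k}\le n\big(2\sqrt{D+k}+2\sqrt{2k}\big)^{2k}.
\]
Now let the $b_{ij}$ be independent Bernoulli$(q)$ variables on the edges and zero elsewhere. In the expansion of $\mathbb E\tr T^{2k}$, only products of even moments survive. Hence $\mathbb E\tr T^{2k}\le\mathbb E\tr G^{2k}$.

The Chernoff bound and a union bound give $\mathbb P(D>2q\Delta+\log n+r)\le e^{-r}$. So $(\mathbb ED^k)^{1/k}\le2q\Delta+\log n+k$. Conditioning on the $b_{ij}$ and taking $k=\lceil3\log n\rceil$, we obtain
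\[
\mathbb E\|T\|_2^{2k}\le n\big(C(q\Delta+\log n)\big)^k.
\]
Markov's inequality proves the first claim, since $ne^{-2k}\le n^{-4}$.

For the second claim, assume $\sigma>0$ and put $q=e^{-t^2/(2\sigma^2)}$. Then
\[
\mathbb P(|T_{ij}|>r)\le2e^{-(t+r)^2/(2\sigma^2)}\le2qe^{-r^2/(2\sigma^2)}.
\]
Integrating gives $\mathbb ET_{ij}^{2m}\le2q(2\sigma^2)^mm!\le q(2\sigma)^{2m}(2m-1)!!$. Apply the first claim to $T/(2\sigma)$.
\end{proof}

\end{document}
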